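\documentclass[aps,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Discrete or continuous anomalous diffusion:\\ how many states can trajectories rule out?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Particles in heterogeneous media differ in their anomalous exponent $\alpha$ and diffusion coefficient $D$. Lanoisel\'ee, Pagnini and Wy{\l}oma\'nska reconstruct this population from fits of the time-averaged mean-squared displacement, and leave open whether a discrete population can be told from a continuous one. We determine how far this is possible for $M$ noise-free trajectories of one-dimensional fractional Brownian motion with $N\to\infty$ steps, when $N^{1/2+\delta}\le M\le N^{1/\delta}$. Let $m^*$ be the largest $m$ for which a given smooth, compactly supported population can be told from all populations of at most $m$ states. We prove that
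$m^*\le(\sqrt3\,\mathcal A/8\pi^2+o(1))\,N\ln(M/\sqrt N)$,
where $\mathcal A$ is the area of the support in the Fisher metric. The examples are randomly shifted hexagonal lattices. An explicit test comes within $1.2\%$ of this bound, and attains it if one uses a recent computer-assisted result on circle packing. The same bounds hold when only the fitted parameters are kept, with an explicit area to which exponents $\alpha\ge3/2$ contribute nothing. If the smallest exponent is $\alpha_0\ge3/2$, the fits reach only $m^*=N^{5/2-\alpha_0+o(1)}$.
\end{abstract}

\maketitle

Single-particle tracking in cells and other complex media produces many trajectories of limited length. Each is commonly described by a mean-squared displacement
\begin{equation}
\langle X^2(t)\rangle=2Dt^\alpha ,
\end{equation}
and the pair $(\alpha,D)$ varies from particle to particle. A population made of finitely many pairs, which we call states, suggests distinct conformations or binding partners. A continuous population suggests a gradually varying environment.

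Lanoisel\'ee, Pagnini and Wy{\l}oma\'nska \cite{LPW} fit a pair $(\hat\alpha,\hat D)$ to the time-averaged mean-squared displacement (TAMSD) of each trajectory. They approximate its conditional law, the transfer function, and use it to recover the population below the scale of the estimation error. In their End Matter they suggest that the method can also decide whether the population is discrete or continuous, and leave this open. Sufficiently many states can imitate any continuum, which is why the number of components of a mixture can be bounded from data only from below \cite{Donoho}. The question is therefore how many states can be ruled out.

The closest earlier result we know is due to Ma, Wu and Yang \cite{MWY}. For Gaussian location mixtures on the line they find, up to constant factors, the worst-case number of atoms needed to approximate a mixture to a given accuracy; see also Refs.~\cite{GvdV,Zhang,PW}. They use local moment matching and trigonometric moments, both of which appear below. Here we seek the leading constant, and for testing against all discrete populations at once. Moreover, the model has two parameters and long memory, and its transfer function is not a convolution kernel. Beyond $\alpha=3/2$ the TAMSD is not even asymptotically Gaussian \cite{Taqqu,DZ}.

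Our geometric tools are also borrowed. That a blurred lattice looks uniform when its dual has no short vector is the idea of the smoothing parameter \cite{MR}. The converse uses the linear programming bound for designs \cite{DGS,Yudin} with the functions of Cohn and Elkies \cite{CE}. The link between spectral gaps and packing is familiar from stealthy point configurations \cite{TZS,CCV}.

In the following, we first state the limit for whole trajectories and for fitted pairs, and then treat strongly super-diffusive populations. The test is given in the End Matter. The examples and the supporting estimates are in the Supplementary Materials (SM).

We take the frame interval as the time unit and write $\theta=(\alpha,Y)$ with $Y=\ln(2D)$. All populations live in a fixed compact rectangle $\Theta\subset(0,2)\times\mathbb R$. Each of $M$ independent particles draws its $\theta$ from the population and performs $N$ steps of one-dimensional fractional Brownian motion (fBm), recorded without noise. Its increments have covariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}e^Yf_\alpha(\lambda)\,d\lambda$, where
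\begin{equation}
f_\alpha(\lambda)=2\Gamma(\alpha+1)\sin\frac{\pi\alpha}2\sum_{k\in\mathbb Z}\frac{1-\cos\lambda}{|\lambda+2\pi k|^{1+\alpha}} .
\end{equation}
We let $N\to\infty$ with, for a fixed $\delta>0$,
\begin{equation}\label{regime}
N^{1/2+\delta}\le M\le N^{1/\delta},\qquad L=\ln(M/\sqrt N).
\end{equation}

We compare two kinds of data: the whole \emph{trajectories}, and the \emph{fits} of Ref.~\cite{LPW}. If $M_N(\tau)$ is the TAMSD and $\tau$ runs from $1$ to a fixed $\tau_{\max}\ge2$, the fits are
\begin{align}
\hat\alpha&=\frac{\sum_\tau\ln\tau\,\ln[M_N(\tau)/M_N(1)]}{\sum_\tau\ln^2\tau},\\
\hat Y&=\frac1{\tau_{\max}}\sum_\tau[\ln M_N(\tau)-\hat\alpha\ln\tau].
\end{align}
We abbreviate this as $\hat\theta=\sum_\tau w_\tau\ln M_N(\tau)$ with $w_\tau\in\mathbb R^2$. We always work with the exact law of $\hat\theta$.

The continuous population has a fixed density $p$, whose support $S$ lies in the interior of $\Theta$. We call $p$ \emph{regular} if it is positive and $C^\infty$ on an open set $U\subset S$ such that $S\setminus U$ has zero area. A uniform density on a rectangle is an example. A test may use the knowledge of $p$, and answers ``discrete'' or ``continuous''. Its best total error is
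\begin{equation}
\mathcal E(m)=\inf_{\rm tests}\Big[\mathbb P_p(\text{discrete})+\sup_\nu\mathbb P_\nu(\text{continuous})\Big],
\end{equation}
where $\nu$ runs over all populations of at most $m$ states in $\Theta$. Let $m^*$ be the largest $m$ with $\mathcal E(m)\le1/2$, or zero if there is none. The level $1/2$ is immaterial, since our proofs show $\mathcal E\to0$ or $\mathcal E\to1$.

The information per step in a trajectory is the Fisher matrix
\begin{equation}
I_{\rm tr}(\alpha)=\frac1{4\pi}\int_{-\pi}^\pi\binom{\partial_\alpha\ln f_\alpha}{1}\binom{\partial_\alpha\ln f_\alpha}{1}^{\!\top}d\lambda .
\end{equation}
For the fits we set $I_{\rm fit}=0$ when $\alpha\ge3/2$. When $\alpha<3/2$ we set $I_{\rm fit}=V^{-1}$, where
\begin{equation}\label{V}
V=\frac1\pi\int_{-\pi}^\pi f_\alpha^2\,\psi\psi^\top d\lambda,\quad
\psi=\sum_\tau\frac{w_\tau}{\tau^\alpha}\frac{\sin^2(\tau\lambda/2)}{\sin^2(\lambda/2)} .
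\end{equation}
With $I=I_{\rm tr}$ or $I_{\rm fit}$ according to the data, the area of the population is
\begin{equation}
\mathcal A=\int_S\sqrt{\det I(\alpha)}\;d\alpha\,dY .
\end{equation}

One more constant is needed. Call $G:\mathbb R^2\to\mathbb R$, $G\ne0$, a \emph{certificate} if $G(x)\le0$ for $|x|\ge1$, its Fourier transform $\hat G$ is nonnegative, and both are $O((1+|x|)^{-2-c})$ for some $c>0$. Let $\kappa$ be the supremum of $\int G/G(0)$ over certificates.

\begin{theorem}\label{t1}
Let $p$ be regular and assume Eq.~\eqref{regime}. For either kind of data,
\begin{equation}\label{main}
\frac{\kappa\,\mathcal A}{4\pi^2}\le\liminf\frac{m^*}{NL}\le\limsup\frac{m^*}{NL}\le\frac{\sqrt3}{2}\,\frac{\mathcal A}{4\pi^2}.
\end{equation}
\end{theorem}

Proposition 6.1 of Ref.~\cite{CE} gives a certificate with $\int G/G(0)=4\pi/j_1^2=0.8559\ldots$, where $j_1$ is the first positive zero of the Bessel function $J_1$. Since $\sqrt3/2=0.8660\ldots$, the two ends of Eq.~\eqref{main} differ by less than $1.2\%$. A recent computer-assisted preprint \cite{planar} constructs a Schwartz certificate with ratio exactly $\sqrt3/2$. We have not rechecked that computation, and none of our proofs uses it. Granting it, for $\mathcal A>0$,
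\begin{equation}\label{law}
m^*\sim\frac{\sqrt3}{8\pi^2}\,\mathcal A\,N\ln\frac M{\sqrt N}.
\end{equation}

The following picture explains this law. Estimation error damps a modulation $e^{i\omega\cdot\theta}$ of the population by about $\exp(-\omega^\top I^{-1}\omega/2N)$. The support contains of order $N$ resolution cells. If the phase of the modulation changes unpredictably between cells, it is detectable only when the squared damping factor exceeds $\sqrt N/M$. The visible wave vectors thus fill the ellipse $\omega^\top I^{-1}\omega<NL$. A lattice of states looks continuous when its nonzero dual vectors avoid this ellipse. The sparsest such lattice has the densest dual, which is hexagonal. The certificate limits what can be gained from irregular positions and unequal weights.

When all exponents are at least $3/2$, the area for the fits vanishes and a different power of $N$ takes over.

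\begin{theorem}\label{t2}
Assume Eq.~\eqref{regime}. Let $p$ be $C^\infty$ on $\mathbb R^2$, and let the smallest exponent in $S$ be $\alpha_0\ge3/2$. Then, for the fits,
\begin{equation}
m^*=N^{5/2-\alpha_0+o(1)} .
\end{equation}
\end{theorem}

Together the theorems measure how much the approach of Ref.~\cite{LPW} can be improved on this question. At $\alpha=1$ we have $f_\alpha=1$ and $\det I_{\rm tr}=\frac18\sum_{k\ge1}[(k+1)\ln(k+1)-2k\ln k+(k-1)\ln(k-1)]^2$. Thus $\sqrt{\det I_{\rm tr}}\approx0.570$. With the choice $\tau_{\max}=5$ of Ref.~\cite{LPW}, Eq.~\eqref{V} gives $\sqrt{\det I_{\rm fit}}\approx0.534$. Near normal diffusion, whole trajectories therefore increase $\mathcal A$ by only about $7\%$. For a smooth regular population with $\alpha_0>3/2$, they increase $m^*$ by a factor $N^{\alpha_0-3/2+o(1)}$. No better copula can recover this factor, because Theorem~\ref{t2} already allows the exact transfer function.

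In conclusion, for fBm a discrete population can be told from a regular continuous one up to a number of states of order $N\ln(M/\sqrt N)$, with a constant governed by circle packing. The number of trajectories enters only through the logarithm: doubling the leading term at fixed $N$ requires squaring $M/\sqrt N$. For $N=100$ and $M=10^3$, the sizes used in the End Matter of Ref.~\cite{LPW}, this term is about six states per unit area of the $(\alpha,\ln D)$ plane near $\alpha=1$. That figure is only indicative, since we give no error bound at finite $N$. Localization noise and super-polynomial $M$ are not covered.

\section*{End Matter}

Here we describe the test and prove the first inequality of Eq.~\eqref{main}. We may assume $\mathcal A>0$. Constants $c,C>0$ may change from line to line. They may depend on fixed choices, but not on $N$, $M$, $\nu$ or the position in $\Theta$. A quantity is \emph{negligible} if it is uniformly $O(N^{-k})$ for every $k$. We use the length
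\[
h=N^{-1/2+\eta},\qquad 0<\eta\le1/10 .
\]
The statistical input is the following lemma, proved in the SM.

\begin{lemma}\label{local}
Let $K$ be a compact subset of the interior of $\Theta$, contained in $\{\alpha<3/2\}$ in the case of fits. There are $\gamma=\gamma(K)\in(0,1)$, a pilot estimator $\tilde\theta$, and for $u\in K$ local estimators $Z_u$ and matrices $J_u$, with the following properties. First, $J_u/N\to I(u)$ uniformly. Write $|t|_u^2=t^\top J_u^{-1}t$.

(a) If $|\theta-u|\le2h$, then $|\tilde\theta-\theta|+|Z_u-\theta|\le hN^{-\eta/2}$ except with negligible probability. Moreover, for fixed $b$ and $|t|\le b\sqrt{N\ln N}$,
\begin{equation}\label{cf}
\E_\theta e^{it\cdot(Z_u-\theta)}=e^{-|t|_u^2/2}\,[1+O(N^{-\gamma})].
\end{equation}

(b) If $\theta\in\Theta$ and $|\theta-u|>2h$, then $\mathbb P_\theta(|\tilde\theta-u|\le h)$ is negligible.

For trajectories, $J_u$ is the Fisher matrix of $N$ steps. For fits, $\tilde\theta=Z_u=\hat\theta$.
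\end{lemma}

Fix a small $\beta>0$. The procedure is as follows.

(1) Choose a finite union of closed squares $K\subset U$, as in Lemma~\ref{local}, with $\int_K\sqrt{\det I}\ge(1-\beta)\mathcal A$. Then take $\eta<\min(\gamma,\beta\delta)/2$ and set $\Omega^2=L-2\eta\ln N\ge(1-\beta)L$.

(2) Tile the plane by squares $B_u$ of side $h$ with centers $u\in h\mathbb Z^2$, and keep those inside $K$. Take a smooth $0\le\chi\le1$, compactly supported in $(-\frac12,\frac12)^2$, with $\int\chi\ge1-\beta$. Put $\chi_u(\theta)=\chi((\theta-u)/h)$.

(3) Let $W_u$ be the set of $\omega\in(2\pi/h)\mathbb Z^2$ with $|\omega|_u<\Omega$. It has $O(N^{2\eta}\ln N)$ elements. For each of them define
\begin{align*}
\varphi_{u,\omega}(z)&=e^{|\omega|_u^2/2+i\omega\cdot z}\,[T(-i\nabla)\chi_u](z),\\
T(s)&=\sum_{0\le j\le2/\eta}\frac{(|\omega+s|_u^2-|\omega|_u^2)^j}{2^j\,j!}.
\end{align*}

(4) For each particle form the vector $\Phi=(\Phi_u)_u$, where
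\[
\Phi_u=\mathbf 1\{\tilde\theta\in B_u\}\,\big(1,(\varphi_{u,\omega}(Z_u))_{\omega\in W_u}\big).
\]

(5) Average $\Phi-\E_p\Phi$ over each of two disjoint groups of $n=\lfloor M/2\rfloor$ particles. Let $\mathcal T$ be the real inner product of the two averages.

(6) Answer ``discrete'' if $\mathcal T>c_1h^2/2$, with $c_1$ from Eq.~\eqref{signal}.

\emph{A square with few states has visible structure.} Fix a certificate with $\int G>0$, and put
\[
k_u=\frac{\int G}{G(0)}\,\frac{h^2\Omega^2\sqrt{\det J_u}}{4\pi^2}.
\]
Let $v_u(\nu)$ be the vector with entries $v_{u,\omega}=\int\chi_ue^{i\omega\cdot\theta}d\nu$, $\omega\in W_u$. Consider
\[
\Pi(x)=\sum_{\omega\in(2\pi/h)\mathbb Z^2}G(J_u^{-1/2}\omega/\Omega)\,e^{i\omega\cdot x}.
\]
Poisson summation and $\hat G\ge0$ give $\Pi\ge0$ and $\Pi(0)\ge G(0)k_u$. Suppose $\nu$ has $m_u$ states $\theta_i$ in $B_u$, and set $a_i=\chi_u(\theta_i)\nu(\{\theta_i\})$. Since $G\le G(0)$ everywhere and $G\le0$ outside the open unit disk,
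\[
\Pi(0)\sum_ia_i^2\le\sum_{i,j}a_ia_j\Pi(\theta_i-\theta_j)\le G(0)\|v_u(\nu)\|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lp}
k_u\,|v_{u,0}(\nu)|^2\le m_u\|v_u(\nu)\|^2 .
\end{equation}
On the other hand, $p$ is positive and nearly constant on $B_u$. Parseval's identity gives $|v_{u,0}(p)|^2\ge(1-\beta-o(1))\|v_u(p)\|^2$, and $\|v_u(p)\|\ge ch^2$.

Call $B_u$ sparse if $m_u\le(1-2\beta)k_u$. For a sparse square, the $2$-Lipschitz function $|v_0|-\sqrt{1-2\beta}\,\|v\|$ is nonpositive at $v_u(\nu)$ by Eq.~\eqref{lp}, and at least $ch^2$ at $v_u(p)$. Hence
\begin{equation}\label{gap}
\|v_u(\nu)-v_u(p)\|\ge ch^2 .
\end{equation}
Suppose now that $\nu$ has at most $(1-3\beta)\sum_uk_u$ states. The sparse squares then carry at least a fraction $\beta$ of $\sum_uk_u$. The $k_u$ are comparable, so there are at least $ch^{-2}$ sparse squares. Let $\nu_u^+=\nu(|\theta-u|\le2h)$. As $\sum_u\nu_u^+\le C$, all but $o(h^{-2})$ squares satisfy $\nu_u^+\le h^2\ln N$.

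\emph{Expectation.} Write $\chi_u(z)=\int\tilde\chi_u(s)e^{is\cdot z}ds$. Then
\[
\varphi_{u,\omega}(z)=e^{|\omega|_u^2/2}\int\tilde\chi_u(s)T(s)e^{i(\omega+s)\cdot z}ds ,
\]
so $|\varphi_{u,\omega}|\le Ce^{\Omega^2/2}$. The range $|s|>N^{\eta/2}/h$ contributes a negligible amount. On the remaining range, $x=(|\omega+s|_u^2-|\omega|_u^2)/2$ is $O(N^{-\eta/2}\ln N)$, and therefore $T(s)e^{-x}=1+O(N^{-\gamma})$. For $|\theta-u|\le2h$, Eq.~\eqref{cf} yields
\[
\E_\theta\varphi_{u,\omega}(Z_u)=\chi_u(\theta)e^{i\omega\cdot\theta}+O(N^{-\gamma}).
\]
The function $\varphi_{u,\omega}$ vanishes outside $\supp\chi_u$. By Lemma~\ref{local}(a), inserting the indicator of step (4) changes this expectation negligibly. For all other $\theta$, part (b) makes $\E_\theta\Phi_u$ negligible.

Thus the $\omega$-entries of $\E_\nu\Phi_u$ differ from $v_u(\nu)$ in norm by $O(N^{\eta-\gamma}\nu_u^+\ln N)$ plus a negligible term. This is $o(h^2)$ when $\nu_u^+\le h^2\ln N$, and likewise for $p$. Summing the square of Eq.~\eqref{gap} over these sparse squares gives
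\begin{equation}\label{signal}
\Delta^2:=\|\E_\nu\Phi-\E_p\Phi\|^2\ge c_1h^2 .
\end{equation}

\emph{Variance.} Let $\nu$ be any population, including $p$. Let $\Gamma$ be the covariance matrix of $\Phi$, viewed as a real vector, and $\|\Gamma\|_F$ its Frobenius norm. Then $\E\mathcal T=\Delta^2$ and
\[
\operatorname{var}\mathcal T\le2\Delta^2\|\Gamma\|_F/n+\|\Gamma\|_F^2/n^2 .
\]
Two copies of $\Phi$ are orthogonal unless their pilots fall in the same square. With $q_u=\mathbb P_\nu(\tilde\theta\in B_u)$ and an independent copy $\Phi'$,
\[
\|\Gamma\|_F^2\le\E(\Phi\cdot\Phi')^2\le\sup\|\Phi\|^4\sum_uq_u^2 .
\]
The $q_u$ are entries of $\E_\nu\Phi$, and under $p$ they are $O(h^2)$. Hence $\sum_uq_u^2\le2\Delta^2+Ch^2$. Also $\sup\|\Phi\|^2\le CN^{2\eta}e^{\Omega^2}\ln N=o(Mh)$. The standard deviation of $\mathcal T$ is therefore $o(\Delta^2+h^2)$.

By Chebyshev's inequality both errors of the test tend to zero, uniformly in $\nu$. Finally,
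\[
\sum_uk_u\ge\frac{\int G}{4\pi^2G(0)}\,[(1-\beta)^2\mathcal A-o(1)]\,NL .
\]
Letting $\beta\to0$ and optimizing over $G$ proves the first inequality of Eq.~\eqref{main}. \qed

\section*{Supplementary Materials}

For a measure $\nu$ on $\Theta$, possibly complex, $P[\nu]$ denotes the corresponding mixture of the laws of one particle's data. The norm of a measure is its total variation. Bounds in this norm for trajectories also hold for fits, which are functions of them.

Put $d_N=\sqrt{\ln N/N}$. A \emph{window of width} $\ell\in[h,1]$ is a smooth function $F$ supported in a subset of $\Theta$ of diameter $O(\ell)$, with $|\nabla^jF|\le C_j\ell^{-j}$ for all $j\ge0$. We write $F^\omega(\theta)=F(\theta)e^{i\omega\cdot\theta}$.

\section{Statistical properties of the likelihood}

Let $\Sigma_\theta$ and $\phi_\theta$ be the covariance matrix and the density of the vector $\xi$ of $N$ increments. Put
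\[
H(z)=\Sigma_\theta^{-1/2}\Sigma_{\theta+z}\Sigma_\theta^{-1/2}-1,\qquad H_i=\partial_iH(0).
\]
The Fisher matrix is $(\mathcal F_\theta)_{ij}=\frac12\tr(H_iH_j)$. We use the known fact that $\mathcal F_\theta/N\to I_{\rm tr}$ uniformly on compact subsets of $(0,2)\times\mathbb R$. This is the Toeplitz trace theorem of Ref.~\cite{LRR}, as stated in Theorem 2.3 of Ref.~\cite{CGLL} and applied to fractional Gaussian noise in Sec.~4 there. The limit is positive definite because $\partial_\alpha\ln f_\alpha$ is not constant.

\subsection{Complex parameters}

\begin{lemma}\label{complex}
For $\theta\in\Theta$ and $z\in\mathbb C^2$ with $|z|\le1/(2\ln N)$, in operator norm,
\begin{equation}\label{H}
H_i=O(\ln N),\quad H(z)=\sum_iz_iH_i+O(|z|^2\ln^2N).
\end{equation}
For fixed $b$, $|z|\le b\,d_N$ and large $N$,
\begin{equation}\label{chi}
\int|\phi_{\theta+z}|^2/\phi_\theta\le2\exp(z^*\mathcal F_\theta z).
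\end{equation}
\end{lemma}

\begin{proof}
Write $f_\theta=e^Yf_\alpha$, which is comparable to $|\lambda|^{1-\alpha}$. For $|z|\le1/\ln N$ we have $|f_{\theta+z}|\le C|\lambda|^{-|z|}f_\theta$. Let $x\in\mathbb C^N$ be a unit vector and $\hat x(\lambda)=\sum_jx_je^{ij\lambda}$. Then $|\hat x|^2\le N$ and $\int|\hat x|^2=2\pi$. As $f_\theta\ge c|\lambda|$, the range $|\lambda|\ge1/N$ shows that $\int f_\theta|\hat x|^2\ge c/N$.

For a large fixed $k$, the range $|\lambda|<N^{-k}$ contributes $O(1/N)$ to $\int|f_{\theta+z}||\hat x|^2$. Elsewhere $|\lambda|^{-|z|}\le e^k$. Hence $\int|f_{\theta+z}||\hat x|^2\le C\int f_\theta|\hat x|^2$. The Cauchy--Schwarz inequality gives $\|H(z)\|\le C$, and Cauchy's estimates give Eq.~\eqref{H}.

The Gaussian integral in Eq.~\eqref{chi} equals $\det(1-HH^*)^{-1/2}$. By Eq.~\eqref{H}, its logarithm is $z^*\mathcal F_\theta z+O(N|z|^3\ln^3N)$, and the error tends to zero.
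\end{proof}

\subsection{Moment matching}

This is the standard construction \cite{GvdV,Zhang}. We need it only on a set of small area.

\begin{lemma}\label{moments}
Let $\nu$ be a positive measure of mass at most one on a fixed compact set $S'$ of area $|S'|$ in the interior of $\Theta$. There is a positive measure $\nu'$ on $S'$, of the same mass and with at most $(C_0|S'|+o(1))N\ln N$ atoms, such that $\|P[\nu]-P[\nu']\|\le M^{-2}$. The constant $C_0$ depends only on $\Theta$ and $\delta$.
\end{lemma}

\begin{proof}
Cover $S'$ by $(|S'|+o(1))d_N^{-2}$ disjoint squares of side $d_N$. By Eq.~\eqref{chi}, $\|\phi_\theta\|_{L^1}\le N^C$ on the complex polydisk of radius $2d_N$ about each center. The Taylor polynomial in $\theta$ of degree $k$ thus approximates $\phi_\theta$ on the square within $CN^C2^{-k}$ in $L^1$. This is at most $M^{-2}/2$ for some $k=O(\ln N)$. By Carath\'eodory's theorem, $(k+1)^2$ atoms per square reproduce all moments of $\nu$ up to degree $k$ on that square.
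\end{proof}

\subsection{Damping of a modulation}

The next lemma shifts the contour of integration, using the usual almost analytic extension of the window.

\begin{lemma}\label{shift}
Let $F$ be a window of width $\ell$. Let $\omega,y\in\mathbb R^2$ satisfy $|y|\le b\,d_N$ and $\omega\cdot y>0$, and fix $j\ge1$. For trajectories, $P[F^\omega]$ has density $\int_{\supp F}\rho_\theta\phi_\theta\,d\theta$, where
\[
(\E_\theta|\rho_\theta|^2)^{1/2}\le C_je^{y^\top\mathcal F_\theta y/2}\Big[e^{-\omega\cdot y}+\Big(\frac{|y|}{\ell\,\omega\cdot y}\Big)^{j}\Big].
\]
\end{lemma}

\begin{proof}
Put $\Psi(\theta)=e^{i\omega\cdot\theta}\phi_\theta$ and $\mathcal D=iy\cdot\nabla$. Integration by parts shows that the derivative in $s$ of
\[
\int\sum_{k<j}\frac{s^k}{k!}\,\mathcal D^kF(\theta)\,\Psi(\theta+isy)\,d\theta
\]
is $-\frac{s^{j-1}}{(j-1)!}\int\mathcal D^jF(\theta)\,\Psi(\theta+isy)\,d\theta$. We may therefore take
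\begin{align*}
\rho_\theta\phi_\theta={}&\sum_{k<j}\frac{\mathcal D^kF(\theta)}{k!}\,\Psi(\theta+iy)\\
&+\mathcal D^jF(\theta)\int_0^1\frac{s^{j-1}}{(j-1)!}\,\Psi(\theta+isy)\,ds .
\end{align*}
Now use $|\mathcal D^kF|\le C_k(|y|/\ell)^k$, $|e^{i\omega\cdot(\theta+isy)}|=e^{-s\omega\cdot y}$ and Eq.~\eqref{chi}.
\end{proof}

The choice $y=d_N\omega/|\omega|$ gives
\[
\|P[F^\omega]\|\le C_jN^C\big[e^{-d_N|\omega|}+(\ell|\omega|)^{-j}\big],
\]
with $C$ independent of $j$. Recall that $\ell\sqrt N\ge N^\eta$. Consequently, for every $k$ there is $b$ such that, for both kinds of data and every lattice $\Lambda^*$ of minimal distance at least one,
\begin{equation}\label{high}
\sum_{\omega\in\Lambda^*,\ |\omega|>b\sqrt{N\ln N}}\|P[F^\omega]\|=O(N^{-k}).
\end{equation}

Let $\Lambda=\{x:x\cdot\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Lambda^*\}$. To \emph{sample} $F$ on $\Lambda+s$ means to put at each of its points $x$ the mass $F(x)$ times the area of a cell of $\Lambda$. By Poisson summation, the resulting measure $\nu$ satisfies
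\begin{equation}\label{poisson}
P[\nu]-P[F]=\sum_{\omega\in\Lambda^*\setminus\{0\}}e^{-i\omega\cdot s}P[F^\omega].
\end{equation}

\section{Statistical properties of the estimators}

\subsection{Quadratic forms}

We use three standard facts on centered quadratic forms in Gaussian variables. Each $L^k$ norm is at most $C_k$ standard deviations. The probability of exceeding $\ln^2N$ standard deviations is negligible. Lastly, let $Q_i=g^\top A_ig-\tr A_i$ be a fixed number of forms in a standard Gaussian vector $g$, with $\operatorname{cov}Q=O(1/N)$ and $\|A_i\|\le N^{-1/2-2\gamma}$. Then, for complex $|z|\le b\sqrt{N\ln N}$,
\begin{equation}\label{mgf}
\E e^{z\cdot Q}=e^{z^\top(\operatorname{cov}Q)z/2}\,[1+O(N^{-\gamma})].
\end{equation}
Indeed, with $A=\sum_iz_iA_i$, the terms of order three and higher in $-\frac12\ln\det(1-2A)$ sum to $O(\|A\|\|A\|_F^2)$.

For the fits, put $Q_\tau=M_N(\tau)/(e^Y\tau^\alpha)-1$. A pure power law is fitted exactly, so
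\[
\varepsilon:=\hat\theta-\theta=\sum_\tau w_\tau\ln(1+Q_\tau).
\]
Realize all trajectories from one white noise, with spectral filter $\sqrt{e^Yf_\alpha}$. Then $\varepsilon$ is a smooth random function of $\alpha$ alone. Each $\partial_\alpha^jQ_\tau$ is centered. It is a sum of time averages of products of stationary Gaussian sequences, whose spectral and cross-spectral densities are $O(|\lambda|^{1-\alpha})$ up to powers of $\ln|\lambda|$.

On a range $\alpha\le\alpha_1<3/2$ these densities are bounded in $L^2$. There $\partial_\alpha^jQ_\tau$ has standard deviation $O(\sigma)$ with $\sigma=N^{-1/2}$. On all of $\Theta$ they are bounded in some $L^q$ with $1<q\le2$. The Hausdorff--Young and H\"older inequalities then give the same statement with $\sigma=N^{-c_0}$, $c_0=1-1/q$.

The supremum of a function of $\alpha$ is controlled by the integrals of its modulus and of that of its derivative. The moment bounds therefore show that, on either range and for any fixed $j\ge0$ and small $c>0$,
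\begin{equation}\label{smooth}
\sup_\alpha|\partial_\alpha^j\varepsilon|\le\sigma N^{c}
\end{equation}
except with negligible probability.

On this event, for $j=0,1$, the map $\theta\mapsto\theta+\varepsilon(\alpha)$ is injective, moves points by $o(1)$ and has Jacobian $1+o(1)$. Hence, for fits, $P[p]\ge c\,dz$ on any compact subset of an open set where $p$ is continuous and positive. If $p$ is bounded, then also $P[p]\le C\,dz$, up to a measure of negligible mass.

\subsection{Proof of Lemma~\ref{local}}

\emph{Trajectories.} For $\tau=1,2$, take the time average of $[X(k+2\tau)-2X(k+\tau)+X(k)]^2$, as in Ref.~\cite{IL}. Its mean is $e^Y(4-2^\alpha)\tau^\alpha$. Its variance is $O(1/N)$, because second differences have bounded spectral density. Solve these two moment equations to define $\tilde\theta$, with an arbitrary value if they have no solution. Then $|\tilde\theta-\theta|\le CN^{-1/2}\ln^2N$ on all of $\Theta$, except with negligible probability.

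Put $J_u=\mathcal F_u$ and $Z_u=u+J_u^{-1}\nabla_u\ln\phi_u(\xi)$. Take $H$ and $H_i$ at the base point $u$, with $z=\theta-u$. Under $\theta$ the score has means $\frac12\tr(H_iH)$ and covariances $\frac12\tr[H_i(1+H)H_j(1+H)]$. By Eq.~\eqref{H},
\begin{align*}
\E_\theta Z_u&=\theta+O(h^2\ln^3N),\\
\operatorname{cov}_\theta Z_u&=J_u^{-1}+O(hN^{-1}\ln^3N).
\end{align*}
The matrices of the quadratic forms in $Z_u$ have norm $O(\ln N/N)$. The tail bound and Eq.~\eqref{mgf} now give the lemma, with $\gamma=1/5$.

\emph{Fits.} Choose $\alpha_1<3/2$ larger than all exponents in $K$. For $\alpha\le\alpha_1$, Eq.~\eqref{smooth} with $\sigma=N^{-1/2}$ gives the localization claims in (a) and (b). For $\alpha>\alpha_1$, the bound with $\sigma=N^{-c_0}$ gives (b).

Let $C_\theta$ be the covariance of $\varepsilon_0=\sum_\tau w_\tau Q_\tau$. This is the matrix in the Gaussian transfer function of Ref.~\cite{LPW}. Covariances of increments at distance $k$ are $O((1+|k|)^{\alpha-2})$, and differentiating in $\alpha$ adds a logarithm. These bounds are square summable for $\alpha\le\alpha_1$. Wick's formula and Parseval's identity give $NC_\theta\to V$ uniformly, and $C_\theta-C_u=O(|\theta-u|/N)$.

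The Fej\'er kernels in Eq.~\eqref{V} are linearly independent on $[1,\pi]$, where $f_\alpha\ge c$, and the $w_\tau$ span $\mathbb R^2$. So $V$ is uniformly positive definite on $\Theta\cap\{\alpha<3/2\}$, which also shows that $\mathcal A$ is finite. Put $J_u=C_u^{-1}$.

Since $\|\Sigma_\theta\|\le CN^{\max(\alpha-1,0)}$, Eq.~\eqref{mgf} applies to $(Q_\tau)$ with some $\gamma\le1/7$. Apply Cauchy's estimates on the polydisk of radius $1/d_N$ about $z_\tau=it\cdot w_\tau$. For every monomial $\mathcal Q$ of degree $j$ in the $Q_\tau$,
\begin{equation}\label{tilt}
|\E[\mathcal Q\,e^{it\cdot\varepsilon_0}]|\le C_j\,d_N^{\,j}\,e^{-t^\top C_\theta t/2}.
\end{equation}
As a function of $Q$, the factor $e^{it\cdot(\varepsilon-\varepsilon_0)}$ is analytic and bounded for complex $|Q|\le N^{-1/3}$. It has modulus one for all real $Q_\tau>-1$. So its Taylor coefficients of degree $j$ are $O(N^{j/3})$, and its remainder of order $k$ is $O(N^{k/3}|Q|^k)$ for all such real $Q$.

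By Eq.~\eqref{tilt}, the nonconstant terms contribute a relative error $O(N^{-1/7})$. The remainder has expectation $O(N^{-k/6})$, which for large $k$ is far below $e^{-t^\top C_\theta t/2}\ge N^{-C}$. The constant term, with Eq.~\eqref{mgf}, gives Eq.~\eqref{cf}. \qed

\subsection{Damping of a modulation in the fits}

\begin{lemma}\label{fourier}
Let $F$ be a window of width $\ell$, supported in a range on which Eq.~\eqref{smooth} holds. Suppose that, for a fixed $c>0$,
\[
\sigma N^c\le\ell,\qquad N^c(\ell^{-1}+\sigma|\omega|)\le R\le N .
\]
For fits and any fixed $k$, the measure $P[F^\omega]$ is within $O(N^{-k})$ of one with a density $r$, supported within distance $\ell$ of $\supp F$, such that
\[
|r|\le C(\ell R)^2\sup_{\theta\in\supp F,\ |t+\omega|\le R}|\E_\theta e^{it\cdot\varepsilon}|+O(N^{-k}).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that the derivatives of $\varepsilon$ of orders $0,\dots,j+1$ are at most $\sigma N^{c/2}$. Its complement has negligible probability. Restricting to $\mathcal G$ gives a measure with the stated support and with Fourier transform
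\[
\hat r(t)=\E\Big[\mathbf 1_{\mathcal G}\int F(\theta)\,e^{i(\omega+t)\cdot\theta+it\cdot\varepsilon(\alpha)}\,d\theta\Big].
\]
If $|t+\omega|>R$, the derivatives of $t\cdot\varepsilon$ are $o(|t+\omega|)$. Integrating by parts $j$ times gives $|\hat r(t)|\le C\ell^2(\ell|t+\omega|)^{-j}$. The integral of this bound over $|t+\omega|>R$ is $O(N^{-c(j-2)})$. If $|t+\omega|\le R$, then $|\hat r(t)|$ is at most $C\ell^2$ times the stated supremum, plus a negligible term. Take $j$ large and invert the Fourier transform.
\end{proof}

\section{Super-diffusive populations}

The law of $\varepsilon$ does not depend on $Y$. To study it, set $Y=0$, and write $\xi=\Sigma^{1/2}g$ and $1+Q_\tau=g^\top A_\tau g$. In operator norm,
\begin{equation}\label{ridge}
A_\tau=\tau^{2-\alpha}\,\Sigma/N+O(1/N).
\end{equation}
To see this, sum the identity
\[
\Big(\sum_{i=1}^\tau x_i\Big)^2=\tau\sum_{i=1}^\tau x_i^2-\sum_{i<j}(x_i-x_j)^2
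\]
over all runs of $\tau$ consecutive increments. The result is $\tau^2|\xi|^2$, minus $O(1)$ boundary terms $\xi_i^2\le|g|^2$, minus sums of squared differences. The latter are $O(|g|^2)$, since differences of increments have bounded spectral density. Dividing by $N-\tau+1$ and using $\|\Sigma\|\le N$ gives Eq.~\eqref{ridge}.

\subsection{A coarse grid is invisible to the fits}

\begin{lemma}\label{grid}
Let $F$ be a fixed smooth function supported in $\Theta\cap\{\alpha\ge\alpha_0\}$, where $\alpha_0\ge3/2$. Let $\nu$ sample $F$ on the rectangular lattice with spacings $N^{\alpha_0-2-\eta}$ in $\alpha$ and $N^{-1/2-\eta}$ in $Y$. For fits, $\|P[\nu]-P[F]\|$ is negligible.
\end{lemma}

\begin{proof}
By Eqs.~\eqref{high} and \eqref{poisson}, only the nonzero dual vectors with $|\omega|\le b\sqrt{N\ln N}$ need attention. There are at most $N$ of them. They have $\omega_2=0$ and $|\omega_1|\ge2\pi N^{2-\alpha_0+\eta}$. Apply Lemma~\ref{fourier} with $\ell=1$, $\sigma=N^{-c_0}$ and $R=|\omega|/\ln N$. It remains to prove that $\E_\theta e^{it\cdot\varepsilon}$ is negligible when
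\[
\alpha\ge3/2,\quad |t_1|\ge N^{2-\alpha+\eta},\quad |t_2|\le2|t_1|/\ln N .
\]

Fix $k$. The $k$ largest eigenvalues of $\Sigma$ lie between $c_kN^{\alpha-1}$ and $CN^{\alpha-1}$. For the lower bound, use the min-max principle with vectors that are constant on each of $k$ consecutive blocks of $\lfloor N/k\rfloor$ steps and zero elsewhere. By self-similarity, the block sums of $\xi$ form a rescaled fractional Gaussian noise of length $k$.

Write $g=xe+g'$, where $xe$ is the projection on the corresponding $k$ eigenvectors, $|e|=1$ and $x\ge0$. Then $x$ has the chi distribution with $k$ degrees of freedom and is independent of $(e,g')$. Put $\mu=e^\top\Sigma e/N$, which is of order $N^{\alpha-2}$. By Eq.~\eqref{ridge},
\[
Q_\tau=[\tau^{2-\alpha}\mu+O(1/N)]\,x^2+2(e^\top A_\tau g')\,x+Q_\tau|_{x=0}.
\]
Since $e^\top\Sigma g'=0$, the variable $e^\top A_\tau g'$ is, given $e$, Gaussian with standard deviation $O(1/N)$. So, except with negligible probability, it is at most $N^{-3/4}$ in modulus and $Q_\tau|_{x=0}=O(N^{-c})$. Condition on such a pair $(e,g')$.

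Let $x_0=N^{-\eta/4}$. On $[x_0,2\ln N]$, the phase $\vartheta(x)=t\cdot\varepsilon$ satisfies
\[
\vartheta'=2t_1\mu x\Big[\frac{\sum_\tau(\tau^{2-\alpha}-1)\ln\tau}{\sum_\tau\ln^2\tau}+o(1)\Big],
\]
and $|\vartheta^{(j)}|\le C_j|t_1|\mu$ for $j\ge2$. The fraction is bounded below by a positive constant on $\Theta$. Multiply the density of $x$ by a smooth cutoff supported in this interval and equal to one on $[2x_0,\ln N]$. This removes a mass $O(x_0^k)$. In the remaining integral, each integration by parts gains a factor $O(1/(|t_1|\mu x_0^2))=O(N^{-\eta/2})$. Thus $\E_\theta e^{it\cdot\varepsilon}=O(N^{-k\eta/4})$, and $k$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

Apply Lemma~\ref{grid} to $F=p$ and normalize $\nu$, whose mass differs negligibly from one. It has $O(N^{5/2-\alpha_0+2\eta})$ states. As $M$ is polynomial in $N$, the laws of all $M$ fits under $p$ and $\nu$ differ by $o(1)$. This proves the upper bound.

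For the lower bound we use a birthday test. Let $\eta$ be small, and fix a closed square $B\subset\{p>0,\ \alpha<\alpha_0+\eta\}$. Divide it into cells of side comparable to $N^{-1/2}$, and put $n=\lfloor N^{1/2-\eta}\rfloor$. Answer ``continuous'' if at least $n$ fits fall in $B$ and the first $n$ of them lie in different cells. Under $p$, the square has probability at least $c$ and each cell has probability $O(1/N)$. The answer is therefore correct with probability tending to one.

By Eq.~\eqref{smooth}, a state with $\alpha>\alpha_0+\eta$ reaches $B$ with negligible probability. For any other state, $\operatorname{var}Q_1=O(N^{2(\alpha_0+\eta-2)})$. Also $\operatorname{var}(Q_\tau-\tau^{2-\alpha}Q_1)=O(1/N)$ by Eq.~\eqref{ridge}. Except with negligible probability, its fit thus lies within $N^{-1/2+\eta}$ of the curve
\[
\Big\{\theta+\sum_\tau w_\tau\ln(1+\tau^{2-\alpha}q):\ |q|\le N^{\alpha_0-2+2\eta}\Big\}.
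\]
This neighborhood meets $O(N^{\alpha_0-3/2+3\eta})$ cells.

Suppose there are at most $N^{5/2-\alpha_0-6\eta}$ states. With probability $1-o(1)$, all fits in $B$ then lie in a fixed set of $O(N^{1-3\eta})$ cells. The chance that $n$ independent draws from these cells are all different is largest for the uniform law. It is at most $\exp(-cn^2/N^{1-3\eta})\to0$. Letting $\eta\to0$ completes the proof. \qed

\section{Hexagonal populations}

We now prove the last inequality of Eq.~\eqref{main}.

\subsection{Construction}

Fix a small $\eta$. Choose a smooth $0\le\zeta\le1$, compactly supported in $U$, which equals one on an open set covering all of $S$ except an area $\eta$. By Lemma~\ref{moments}, replace $(1-\zeta)p$ with at most $(C_0\eta+o(1))N\ln N$ states.

For fits, choose $\zeta$ to vanish also near the line $\alpha=3/2$. Replace the part of $\zeta p$ in $\{\alpha>3/2\}$ with $o(N)$ states, using Lemma~\ref{grid} with a small enough parameter in place of $\eta$. From now on, for fits, $\zeta$ denotes the remaining part in $\{\alpha<3/2\}$.

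Take a compact neighborhood $K\subset U$ of $\supp\zeta$ to which Lemma~\ref{local} applies. Let $\chi\ge0$ now be a smooth function supported in $[-\frac12-\eta,\frac12+\eta]^2$ whose integer translates sum to one. For $u\in h\mathbb Z^2$, the functions $F_u=\zeta p\,\chi((\theta-u)/h)$ are windows of width $h$, and $O(h^{-2})$ of them are nonzero. Let $\mathbb H$ be the hexagonal lattice of minimal distance one, and set
\[
\Omega^2=L+6\eta\ln N,\qquad\Lambda_u^*=\Omega\,J_u^{1/2}\,\mathbb H .
\]
Nonzero vectors of $\Lambda_u^*$ satisfy $|\omega|_u\ge\Omega$. The lattice $\Lambda_u$ has $(\sqrt3/8\pi^2)\,\Omega^2\sqrt{\det J_u}$ points per unit area, and its spacing is $o(h)$.

Sample each $F_u$ on $\Lambda_u+s_u$, with independent shifts $s_u$ that are uniform on a lattice cell. Add the states constructed above. By Poisson summation the total mass differs negligibly from one; normalize it to obtain a population $\nu_s$. For every $s$, its number of states is at most
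\begin{equation}\label{count}
(1+2\eta)^2\frac{\sqrt3}{8\pi^2}\mathcal AN\Omega^2+(C_0\eta+o(1))N\ln N .
\end{equation}

\subsection{Distance from the continuous population}

Put $P_0=P[p]$ and $a=N^{2\eta}e^{-\Omega^2/2}$. By Eqs.~\eqref{high} and \eqref{poisson}, up to an error $O(M^{-2})$ we need keep only the nonzero $\omega\in\Lambda_u^*$ with $|\omega|\le b\sqrt{N\ln N}$. There are $O(1)$ of them for each $u$. We claim that each $P[F_u^\omega]$ is within $O(N^{-1}M^{-2})$ of a measure $r_{u,\omega}$ such that, for all real $g\in L^2(P_0)$,
\begin{equation}\label{bessel}
\sum_{u,\omega}\Big|\int g\,dr_{u,\omega}\Big|^2\le Ca^2h^2\int g^2\,dP_0 .
\end{equation}

For trajectories take $r_{u,\omega}=P[F_u^\omega]$, and apply Lemma~\ref{shift} with $y=J_u^{-1}\omega$. On $\supp F_u$ we have $\omega\cdot y=|\omega|_u^2$ and $y^\top\mathcal F_\theta y=|\omega|_u^2+o(\ln N)$. For large $j$ this gives $\E_\theta|\rho_\theta|^2\le a^2$. By Cauchy--Schwarz, each term of Eq.~\eqref{bessel} is at most $Ca^2h^2\int_{\supp F_u}\E_\theta g^2\,d\theta$. The supports have bounded overlap and $p\ge c$ on them, so the claim follows.

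For fits apply Lemma~\ref{fourier} with $\ell=h$, $\sigma=N^{-1/2}$ and $R=N^{\eta/2}/h$. If $|t+\omega|\le R$, then $|t|_u^2\ge\Omega^2-o(1)$. By Eq.~\eqref{cf}, we obtain a density $r_{u,\omega}$ bounded by $a$ and supported within $O(h)$ of $u$. Each term of Eq.~\eqref{bessel} is at most $Ca^2h^2\int_{\supp r_{u,\omega}}g^2\,dz$. The claim follows from bounded overlap and $P_0\ge c\,dz$ on $K$.

We finish with Ingster's second moment method \cite{IS}. Choose $r_{u,-\omega}=\overline{r_{u,\omega}}$. By Eq.~\eqref{bessel} and Cauchy--Schwarz over the $O(h^{-2})$ terms,
\[
\sum_{u,\omega}e^{-i\omega\cdot s_u}r_{u,\omega}=g_sP_0,
\]
where $g_s$ is real and $\|g_s\|_{L^2(P_0)}\le Ca=o(1)$. Moreover $\|P[\nu_s]-(1+g_s)P_0\|=O(M^{-2})$. It follows that $\int g_s\,dP_0=O(M^{-2})$, and that the $M$-fold products of these two measures differ by $o(1)$.

Let $\mathcal L=\E_s\prod_{i=1}^M(1+g_s(x_i))$, where $x_i$ is the data of particle $i$. Under $P_0^{\otimes M}$ we have $\E\mathcal L=1+o(1)$. With an independent copy $s'$ of $s$,
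\[
\E\mathcal L^2\le(1+o(1))\,\E_{s,s'}\exp\Big(M\int g_sg_{s'}\,dP_0\Big).
\]
Given $s'$, the integral is a sum over $u$ of independent centered variables. They are bounded by $\sum_\omega|\int g_{s'}\,dr_{u,\omega}|$, and by Eq.~\eqref{bessel} the squares of these bounds sum to at most $Ca^4h^2$. Hoeffding's lemma gives
\[
\E\mathcal L^2\le(1+o(1))\exp(CM^2a^4h^2)\to1,
\]
because $Ma^2h=N^{-\eta}$.

Hence $\E|\mathcal L-1|\to0$, and so $\|\E_sP[\nu_s]^{\otimes M}-P_0^{\otimes M}\|\to0$. The total error of every test, averaged over $s$, tends to one. Therefore $\mathcal E(m)\to1$ whenever $m$ is at least the number in Eq.~\eqref{count}. Since $L\ge\delta\ln N$, letting $\eta\to0$ completes the proof of Theorem~\ref{t1}. \qed

\end{document}
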